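# ON THE LEARNING ALGORITHM OF 2-PERSON ZERO-SUM MARKOV GAME WITHOUT REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanaka's learning algorithm for zero-sum Markov games with average reward is a projected gradient method with a regularization term. We ask what it does when that term is deleted. With exact gradients, the resulting method spirals away from a mixed saddle point. With the random signals of a sufficiently noisy teacher, it converges to the saddle point with probability one. This holds for almost every game, at every state whose saddle point is not completely mixed, for step sizes which violate the usual summability condition on the variances. Among games with a unique saddle point, we determine exactly which ones are learned in this way. An example shows that making the teacher more accurate can destroy the convergence.

## 1. Introduction

This paper takes up the learning algorithm of Tanaka [13], which builds on that of Nazin and Poznyak [10]. A player divides an unbiased payoff signal by the probability of the action he used, makes a gradient step of size $\gamma_n$, and projects on the simplex with floor $\varepsilon_n$. Convergence is obtained by regularizing the game with a parameter $\delta_n>0$. For convergence with probability one, condition (d) of [13, Theorem 4.1] also requires $\sum\gamma_n^2/\varepsilon_n<\infty$.

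We ask whether this algorithm needs the regularization at all. The known results suggest that it does. Recent convergent algorithms for the same feedback retain a regularization of the game [4, 6, 15]. Other methods avoid it by changing the dynamics [14] or, with exact gradients, by taking negative steps [12]. Noise is regarded as a further obstacle. Under follow-the-regularized-leader with noisy or bandit feedback, no mixed equilibrium is stochastically asymptotically stable [7], and in continuous time only pure equilibria can be limits [5]. The result of [7] includes the Euclidean method which projects the accumulated gradient. Tanaka's method projects after every step.

This difference turns out to be decisive. We put $\delta_n=0$, change nothing else, and take $\gamma_n\propto n^{-\alpha}$ and $\varepsilon_n\propto n^{-\beta}$ with $0<2\beta<\alpha<1$. Suppose that the saddle point is unique and not pure, and that the signals contain Gaussian noise of a sufficiently large fixed variance. Then the strategies converge to the saddle point with probability one **if and only if** condition (d) *fails* and the game satisfies a linear algebraic condition (C). For almost every game, (C) just says that some action is unused at the saddle point. To our knowledge, convergence of the plain projected gradient method with bandit feedback to a mixed saddle point has not been proved before. We obtain no rate of convergence.

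The mechanism is as follows. The probability of an unused action makes rare jumps of size $\gamma_n/\varepsilon_n$ and is reflected at the floor, like the workload of a queue. When the noise is large, its mean height rises as the action becomes more profitable. This response damps the rotation of the other coordinates.

Stabilization by noise is classical for linear systems [1], and reflected processes occur in constrained stochastic approximation [3]. We use the reflection map of [8] and the occupation measure method of [9]. The main new estimate is Lemma 4. Its difficulty is that the law of the jumps depends on the strategies, which can reverse the sign of the effect when the noise is small.

Section 2 fixes the model. Section 3 gives lemmas on the rotation and on the reflected process. Section 4 formulates the algorithm, proves convergence, and shows that none of the three conditions, on the game, the steps and the noise, can be dropped.

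## 2. Preliminaries

Consider a finite zero-sum Markov game with rewards $r(l,i,j)$ and transition probabilities $P(l'|l,i,j)$, in which each player has at least two actions at each state. As in [13], we assume that some state $l^*$ is occupied after a fixed number of steps with probability bounded away from zero, for all initial states and Markov strategies. Put
$$A_l(v)(i,j)=r(l,i,j)+\sum_{l'}v_{l'}P(l'|l,i,j).$$
The teacher computes $v_l^{(n+1)}=\operatorname{val}A_l(v^{(n)})-\operatorname{val}A_{l^*}(v^{(n)})$.

THEOREM 2.1 ([13, Theorems 2.1 and 2.2]). *There are $v^*$ and $\lambda<1$ such that $v^{(n)}-v^*=O(\lambda^n)$. Saddle points of the modified matrix games $A_l(v^*)$ form optimal stationary strategies for the average reward criterion.*

The players learn at each state separately. We therefore fix $l$ and write $A=A_l(v^*)$ and $A_n=A_l(v^{(n)})$, of size $m_1\times m_2$. If the actions at stage $n$ are $(i,j)$, the players receive the signals
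$$V_n^{1}=A_n(i,j)+\xi_1'+\sigma\xi_1,\qquad V_n^{2}=-A_n(i,j)+\xi_2'+\sigma\xi_2 .\tag{2.1}$$
Here $\sigma>0$, and $\xi_1,\xi_2$ are standard normal variables, independent of each other and of everything else. The errors $\xi_1',\xi_2'$ are bounded and centred, possibly zero, and their conditional law depends only on $(i,j)$. This is a teacher in the sense of [13, (4.1)]. The Gaussian terms could equally be added by the players.

A letter $a$ will denote an action of either player. Let $Z_\varepsilon$ be the set of strategy pairs $z=(p,q)$ with all $z_a\ge\varepsilon$. Let $T=T_1\oplus T_2$ be the space of pairs in which each player's coordinates sum to zero, with the inner product
$$\langle(p,q),(p',q')\rangle=\frac{m_1-1}{m_1}\,p\cdot p'+\frac{m_2-1}{m_2}\,q\cdot q'.$$
The projection on a closed convex set $K$ is written $\Pi_K$.

If the owner of $a$ has $m$ actions, let $e_a\in T$ have entry $1$ at $a$, entries $-1/(m-1)$ at his other actions, and zeros elsewhere. Then $|e_a|=1$ and $\langle e_a,y\rangle=y_a$ for $y\in T$. Put
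$$u_i(z)=(Aq)_i,\qquad u_j(z)=-(A^{\top}p)_j,\qquad F(z)=\sum_a u_a(z)e_a .$$
We have $F(z)-F(z')=J(z-z')$, where $J$ is skew-symmetric on $T$ and maps each of $T_1,T_2$ into the other. A point $z$ is a saddle point exactly when $\langle F(z),z'-z\rangle\le0$ for all $z'\in Z_0$.

Suppose that the saddle point $z^*$ is unique. Call the actions in $U=\{a:z_a^*=0\}$ *unused* and the others *used*. Define
$$N=\operatorname{span}\{e_a:a\in U\},\qquad H=N^\perp=\{y\in T:y_a=0,\ a\in U\},$$
$$K=\{x\in N:x_a\ge0,\ a\in U\},\qquad b(z)=-\Pi_NF(z),\qquad b^*=b(z^*).$$
The vectors $e_a$, $a\in U$, form a basis of $N$. At a unique saddle point every unused action is strictly inferior [2]. Hence
$$-F(z^*)=b^*=\sum_{a\in U}\Delta_ae_a\quad\text{with }\Delta_a>0,\qquad \langle b^*,x\rangle\ge c|x|\quad(x\in K).\tag{2.2}$$

The operator $J_H=\Pi_HJ$ is invertible on $H$. Indeed, if $J_Hw=0$, then (2.2) shows that $z^*+tw$ is a saddle point for small $t$. In particular, the two players use equally many actions.

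CONDITION (C). *$H$ contains no nonzero $J$-invariant subspace.*

This condition fails if $z^*$ is completely mixed, that is, if $U=\emptyset$.

## 3. Rotation and Reflection in the Modified Matrix Game

In this section the positive constants $c,C$ do not depend on $\sigma$.

LEMMA 1. *Fix the transition probabilities. For Lebesgue almost every $r$, each modified matrix game has a unique saddle point, and satisfies (C) if and only if $U\ne\emptyset$.*

PROOF. First let $A$ have independent standard normal entries. Almost surely the game is nondegenerate, so its convex set of saddle points is finite, and hence a singleton.

In orthonormal bases, $J:T_2\to T_1$ has independent, identically distributed centred normal entries. Thus its positive singular values are almost surely simple. Its singular vectors have isotropic directions, so almost surely they vanish at no action of their owner.

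Suppose that $H_0\subset H$ is nonzero and $J$-invariant. Since $J_H$ is invertible, $H_0$ contains an eigenvector $y$ of $-J^2$ with positive eigenvalue. The eigenspace is the plane spanned by a left and a right singular vector. It is also spanned by $y$ and $Jy$, so it lies in $H$. This forces $U=\emptyset$.

Finally, $r$ is a Lipschitz function of the tuple $(A_l(v^*))_l$, because $v_l^*=\operatorname{val}A_l(v^*)-\operatorname{val}A_{l^*}(v^*)$. A Lipschitz map between spaces of equal dimension sends null sets to null sets. ∎

Let $Z^*=Z_0\cap(z^*+H)$, and write $w=z-z^*$ on this face.

LEMMA 2. *Let $\nu$ be a probability on $Z^*$ such that $\int\langle\nabla\varphi(w),J_Hw\rangle\,d\nu=0$ for every polynomial $\varphi$ on $H$. Then $\int w\,d\nu=0$, and $\nu\{z_a=0\}=0$ for every used $a$. Under (C),*
$$\int|b(z)-b^*|^2\,d\nu\ge c\int|w|^2\,d\nu .\tag{3.1}$$

PROOF. Applying the hypothesis to $\varphi\circ e^{tJ_H}$ shows that $\nu$ is invariant under $w\mapsto e^{tJ_H}w$. Every orbit has time average zero, since $J_H$ is skew and invertible. This gives the first assertion. Along an orbit, a used coordinate is analytic with positive time average. Its zeros are therefore isolated, and Fubini's theorem gives the second assertion.

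Since $b(z)-b^*=-\Pi_NJw$, the left side of (3.1) is the $\nu$-integral of the quadratic form $\int_0^1|\Pi_NJe^{tJ_H}w|^2dt$. If this form vanishes at $w$, the orbit of $w$ spans a $J$-invariant subspace of $H$. Under (C) the form is thus positive definite. ∎

Next we define the process which describes the unused actions. For a right-continuous path $Y$ in $N$ with left limits and $Y(0)\in K$, its *reflection* is the path $\Gamma Y=Y+\sum_{a\in U}L_ae_a$ in $K$. Here $L_a$ is nondecreasing, starts at zero, and increases only when $(\Gamma Y)_a=0$. Equivalently,
$$L_a(t)=\sup_{s\le t}\Big[-Y_a(s)-\sum_{a'\in U\setminus\{a\}}\langle e_a,e_{a'}\rangle L_{a'}(s)\Big]^+ .$$
Each player has a used action, so $\sum_{a'\in U\setminus\{a\}}|\langle e_a,e_{a'}\rangle|<1$ and the right side is a contraction, as in [8]. Hence $\Gamma$ is well defined and Lipschitz in the uniform norm. It commutes with time changes, so it is also continuous in the Skorokhod topology.

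Let $\Phi_a(z)$ be the law of the signal for action $a$ when the opponent follows $z$ and $A_n$ is replaced by $A$. Put
$$f(z)=\Pi_N\sum_{a\notin U}u_a(z)e_a,\qquad Y^z(t)=tf(z)+\sum_{a\in U}S_a(t)e_a ,$$
where the $S_a$ are independent compound Poisson processes with rate one and jump laws $\Phi_a(z)$. Thus $EY^z(1)=-b(z)$. The *boundary process* $X^z=\Gamma(x+Y^z)$ is a Feller process on $K$, and its law is continuous in $(z,x)$.

A jump $Ve_a$ sends $x$ to $\Pi_K(x+Ve_a)$. An interval of length $t$ without jumps likewise sends $x$ to $\Pi_K(x+tf(z))$. To see the latter, note that $f(z)$ has equal coordinates at all unused actions of one player. If these are nonnegative, that player's coordinates are not reflected. Otherwise they have the form $x_a-\psi(t)+\frac m{m-1}L_a(t)$ with $\psi$ nondecreasing, and so equal $(x_a-\psi(t))^+$. In both cases $L_a(t)>0$ implies that coordinate $a$ is zero at time $t$. This is the optimality condition for the projection.

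Define
$$\iota_a(x,v)=\tfrac12|\Pi_K(x+ve_a)|^2-\tfrac12|x|^2-vx_a,\qquad \iota(z,x)=\sum_{a\in U}\int\iota_a(x,v)\,\Phi_a(z)(dv).$$
The function $\frac12|\Pi_K\cdot|^2$ is convex with gradient $\Pi_K$. Hence $\iota_a$ is convex in $v$ and $0\le\iota_a\le v^2/2$. In particular, $\iota$ is bounded and continuous for each $\sigma$.

We shall twice use the following fact, which is proved by truncation: an integrable difference of two identically distributed random variables has mean zero.

LEMMA 3. *If $\pi$ is a stationary law of $X^z$ with finite mean $\bar x$, then $\int\iota(z,x)\,\pi(dx)=\langle b(z),\bar x\rangle$. For $z=z^*$ such a law exists.*

PROOF. Between jumps, $\frac12|X|^2$ has derivative $\langle X,f(z)\rangle$. Also $|X(t)-X(0)|$ is at most the variation of $Y^z$ on $[0,t]$. Thus, whenever $E|X(0)|<\infty$, compensation of the jumps gives
$$E\big[\tfrac12|X(t)|^2-\tfrac12|X(0)|^2\big]=E\int_0^t\{\iota(z,X(s))-\langle b(z),X(s)\rangle\}\,ds ,$$
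with integrable variables on both sides. The first assertion follows. For $z=z^*$ and $X(0)=0$, (2.2) shows that $t^{-1}\int_0^tE|X(s)|\,ds$ is bounded. Any weak limit of the time-averaged laws is then stationary with finite mean. ∎

Fix such a law at $z^*$ and call its mean $\bar x^*$.

LEMMA 4. *Let $\sigma$ be sufficiently large and $z\in Z^*$. If $X^z$ has a stationary law with finite mean $\bar x$, then*
$$\langle b(z)-b^*,\ \bar x-\bar x^*\rangle\le C|w|^2-c\sqrt\sigma\,|b(z)-b^*|^2 .\tag{3.2}$$

PROOF. We first couple the jumps. The law $\Phi_a(z)$ is the convolution of $\mathcal N(0,\sigma^2)$ with a law on a fixed bounded interval, which depends affinely on $z$. Let $G_s$ be the distribution function of $\Phi_a(z^*+sw)$, $0\le s\le1$, and let $\phi$ be the standard normal density. For large $\sigma$,
$$|\partial_sG_s(t)|\le\frac{C|w|}\sigma\max_{|y|\le1}\phi(t/\sigma-y),\qquad G_s'(t)\ge\frac1\sigma\min_{|y|\le1}\phi(t/\sigma-y).$$
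Consequently
$$\int_0^1|\partial_sG_s^{-1}(u)|^2\,du=\int\frac{(\partial_sG_s)^2}{G_s'}\,dt\le C|w|^2 .$$
The quantile coupling of $V\sim\Phi_a(z)$ and $V^*\sim\Phi_a(z^*)$ therefore satisfies $E(V-V^*)^2\le C|w|^2$.

Run $X^z$ and $X^{z^*}$ with the same Poisson clocks and these coupled jumps. Time averaging from the product of the two stationary laws yields a stationary law of the pair with the same marginals. Start the pair from this law.

On $[0,1]$, each process undergoes $R$ translations, each followed by a projection, where $R$ is one plus twice the number of jumps. The difference of the two processes evolves by
$$D_k=D_{k-1}+\eta_k+\eta_k',\qquad 1\le k\le R,$$
where $\eta_k$ is the difference of the translations and $\eta_k'$ is the difference of the corrections made by projecting. Put $\Lambda=\sum|\eta_k|$ and $\Lambda'=\sum|\eta_k'|$. The $\eta_k$ are independent of $D_0$, and
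$$E[R\Lambda^2]\le C|w|^2,\qquad E\sum\eta_k=-(b(z)-b^*),\qquad E\sum\eta_k'=b(z)-b^* .\tag{3.3}$$
The last identity follows from stationarity.

Projections are firmly nonexpansive, so $|D_k|^2\le|D_{k-1}+\eta_k|^2-|\eta_k'|^2$. Summing, and using $|D_{k-1}-D_0|\le\Lambda+\Lambda'$, we get
$$\begin{aligned}|D_R|^2-|D_0|^2&\le2\Big\langle D_0,\sum\eta_k\Big\rangle+3\Lambda^2+2\Lambda\Lambda'-\frac{\Lambda'^2}R\\&\le2\Big\langle D_0,\sum\eta_k\Big\rangle+(3+2R)\Lambda^2-\frac{\Lambda'^2}{2R}.\end{aligned}$$
The left side is integrable, as in Lemma 3, and so has mean zero. Hence
$$2\langle b(z)-b^*,\bar x-\bar x^*\rangle\le C|w|^2-\tfrac12E[\Lambda'^2/R].\tag{3.4}$$

It remains to use the rarity of reflections. For either process, stationarity gives $\sum_aEL_a(2)e_a=2b$, where $b$ is $b(z)$ or $b^*$. Thus $EL_a(2)\le C$.

Suppose that coordinate $a\in U$ hits zero by time one. With conditional probability at least $c$, the next jump occurs within one unit of time, has type $a$, and has size at most $-\sigma$. Just before this jump the coordinate is at most $|f|\le C$. Since $\langle e_a,e_{a'}\rangle\le0$ for $a'\ne a$, the jump increases $L_a$ by at least $\sigma-C$.

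It follows that the event $\mathcal B$ that an unused coordinate of either process hits zero by time one has probability at most $C/\sigma$. Outside $\mathcal B$ we have $\Lambda'=0$. By (3.3) and two applications of Schwarz's inequality,
$$|b(z)-b^*|^2\le(E\Lambda')^2\le E[\Lambda'^2/R]\,E[R1_{\mathcal B}]\le C\sigma^{-1/2}E[\Lambda'^2/R].$$
Substitution in (3.4) proves (3.2). ∎

## 4. Formulation and Convergence of the Unregularized Algorithm

Let
$$\gamma_n=\gamma_1n^{-\alpha},\qquad\varepsilon_n=\varepsilon_1n^{-\beta},\qquad0<2\beta<\alpha<1,$$
where $\gamma_1>0$ and $0<\varepsilon_1<\min(1/m_1,1/m_2)$. Start from any $z_1\in Z_{\varepsilon_1}$. At stage $n$ the players draw $i,j$ independently according to $z_n$, receive the signals (2.1), and set
$$z_{n+1}=\Pi_{Z_{\varepsilon_{n+1}}}[z_n+\gamma_nG_n],\qquad G_n=\frac{V_n^1}{z_{n,i}}e_i+\frac{V_n^2}{z_{n,j}}e_j .\tag{4.1}$$
This is algorithm (4.2) of [13] with $\delta_l(n)=0$. Each player uses only his own action and signal.

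THEOREM 4.1. *Suppose that the saddle point $z^*$ is unique and satisfies (C). There is $\sigma_0$, depending only on $A$ and the bound on the errors $\xi_1',\xi_2'$, with the following property. If $\sigma\ge\sigma_0$ and $2\alpha-\beta\le1$, then $z_n\to z^*$ with probability one and in mean square, for every initial pair $z_1$.*

We prepare three lemmas, which need only the uniqueness of $z^*$. From now on, constants other than those of Section 3 may depend on $\sigma$ and on the sequences $\gamma_n,\varepsilon_n$. Put
$$h_n=\gamma_n/\varepsilon_n=o(\varepsilon_n),\qquad\theta_n=\gamma_n^2/\varepsilon_n,\qquad\Theta(I)=\sum_{n\in I}\theta_n ,$$
where $I$ denotes a finite interval of stages. With $E_n$ denoting expectation given the history before the draws of stage $n$,
$$E_nG_n=F(z_n)+O(\lambda^n),\qquad E_n|G_n|^k\le C_k\varepsilon_n^{1-k}\ \ (k\ge1),\qquad|z_{n+1}-z_n|\le\gamma_n|G_n| .\tag{4.2}$$

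Call a random sequence $(s_n)$ *negligible* if
$$\sup_{I\subset[M,\infty)}\frac{|\sum_{n\in I}s_n|}{1+\Theta(I)}\longrightarrow0\qquad(M\to\infty)$$
in conditional probability given the history at stage $M$, uniformly in that history. This holds if $E_n|s_n|$ has a deterministic summable bound, or if $|s_n|$ has a deterministic bound $o(\theta_n)$. By partial summation it also holds if $s_n=t_n(g_{n+1}-g_n)$, with $g_n$ uniformly bounded and constants $t_n\downarrow0$.

LEMMA 5. *Martingale differences $s_n$ are negligible if, for some $c>0$, we have $E_ns_n^2\le Cn^{-c}\theta_n$ and $E_n|s_n|^k\le C_kn^{-ck}$ for all $k\ge1$. The same is true with $\gamma_n$ in place of $\theta_n$, both here and in the definition.*

PROOF. Truncate $s_n$ at $n^{-c/2}$ and recentre, obtaining $s_n'$. Then $E_n|s_n-s_n'|$ has a summable bound. For $n\ge M$ we have $E_n\exp(\pm M^{c/2}s_n')\le e^{C\theta_n}$. By the maximal inequality for supermartingales, outside an event of probability at most $2\exp(-M^{c/4})$,
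$$\Big|\sum_Is_n'\Big|\le M^{-c/2}\big(C\Theta(I)+M^{c/4}\big)$$
for all $I$ starting at $M$. Now sum over the starting points. ∎

Only countably many negligible sequences will be used. By a diagonal argument there are events $\Omega_M$, with conditional probabilities tending uniformly to one, on which each of the corresponding suprema tends uniformly to zero. We include the sequence $(\gamma_n|G_n|)^k$ for a large $k$, so that $\sup_{n\ge M}|z_{n+1}-z_n|\to0$ on $\Omega_M$.

Call a sequence of intervals $I_j$ *regular* if $I_j\subset[M_j,\infty)$ is taken on a sample path in $\Omega_{M_j}$, where $M_j\to\infty$. The path may depend on $j$. Almost every path belongs to infinitely many $\Omega_M$, and on such a path every sequence with $\min I_j\to\infty$ is regular.

Since $J_H$ is invertible, there is $\zeta\in T$ with $\zeta_a=1$ for $a\in U$ and $\Pi_HJ\zeta=0$. Define
$$y_n=z_n-z^*-\varepsilon_n\zeta,\qquad x_n=\Pi_Ny_n/h_n\in K,\qquad b_n=-F(z^*+\varepsilon_n\zeta)\in N,$$
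$$W_n=\tfrac12|y_n|^2,\qquad W_n'=|\Pi_Hy_n|^2-W_n,\qquad\tau_n=\sum_{a\notin U}\varepsilon_n/z_{n,a}.$$
Then $b_n\to b^*$. The optimality conditions for the projection in (4.1) give
$$z_{n+1}=z_n+\gamma_nG_n+\sum_a\kappa_{n,a}e_a ,$$
where $\kappa_{n,a}\ge0$, and $\kappa_{n,a}=0$ unless $z_{n+1,a}=\varepsilon_{n+1}$. Put $\kappa_n=\sum_{a\notin U}\kappa_{n,a}$.

Finally, fix a closed ball $\mathcal D$ about $z^*$ in $Z_0$, independent of $\sigma$. We take it so small that on $\mathcal D$ the used coordinates are positive and $\langle2b(z)-b^*,x\rangle\ge c|x|$ for $x\in K$.

LEMMA 6. *Let $\chi_n=\gamma_n\langle y_n,G_n-E_nG_n\rangle$. Then $E_n\chi_n^2\le C\theta_n$, and $1_{\{z_n\in\mathcal D\}}\chi_n$ is negligible. There are negligible sequences $s_n,s_n'$ such that, for large $n$,*
$$W_{n+1}-W_n+c\kappa_n\le\theta_n\{\iota(z_n,x_n)+C\tau_n-\langle b_n,x_n\rangle\}+\chi_n+s_n ,\tag{4.3}$$
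*and, if $z_n,z_{n+1}\in\mathcal D$,*
$$W_{n+1}'-W_n'\ge\theta_n\{\langle2b(z_n)-b_n,x_n\rangle-\iota(z_n,x_n)-C\tau_n\}+s_n' .\tag{4.4}$$

PROOF. For unused $a$ we have $0\le y_{n,a}\le z_{n,a}$. Hence
$$E_n\chi_n^2\le C\gamma_n^2\sum_ay_{n,a}^2/z_{n,a}\le C\theta_n(\varepsilon_n+\tau_n).$$
With Lemma 5, this proves the assertions on $\chi_n$.

Let $\Psi(y)=\frac12|\Pi_{H+K}\,y|^2$ and $\tilde y=y_n+\gamma_nG_n+(\varepsilon_n-\varepsilon_{n+1})\zeta$. If $\kappa_{n,a}>0$, then $y_{n+1,a}=0$ for unused $a$, and $y_{n+1,a}\le-c$ for used $a$. Since $y_{n+1}$ lies in the cone $H+K$,
$$|y_{n+1}|^2+c\kappa_n\le\langle y_{n+1},\tilde y\rangle\le\langle y_{n+1},\Pi_{H+K}\,\tilde y\rangle\le W_{n+1}+\Psi(\tilde y).$$
Up to a negligible term, $\Psi(\tilde y)$ equals
$$\Psi(y_n+\gamma_nG_n)=W_n+\gamma_n\langle y_n,G_n\rangle+Q_n,\qquad0\le Q_n\le\tfrac12\gamma_n^2|G_n|^2 .$$
By skew symmetry, $\gamma_n\langle y_n,F(z_n)\rangle=-\theta_n\langle b_n,x_n\rangle$. Also $E_nQ_n^2\le Ch_n^2\theta_n$, so $Q_n-E_nQ_n$ is negligible.

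The function $\Psi$ is a sum over the two players, so $E_nQ_n$ is a sum over the actions. The used actions contribute at most $C\theta_n\tau_n$. An unused action $a$ with signal $V$ contributes
$$z_{n,a}h_n^2\,E\,\iota_a\big(x_n,\varepsilon_nV/z_{n,a}\big)\le\theta_n\,E\,\iota_a(x_n,V),$$
by convexity. Replacing $A_n$ by $A$ costs $O(\lambda^n)$. This proves (4.3).

If $z_{n+1}\in\mathcal D$ and $n$ is large, then $\kappa_n=0$ and $\Pi_Hy_{n+1}=\Pi_H\tilde y$. The increment of $|\Pi_Hy_n|^2$ is then at least $2\gamma_n\langle\Pi_Hy_n,G_n\rangle$, up to a summable term. The martingale part of this expression is negligible on $\mathcal D$, as for $\chi_n$. Skew symmetry gives
$$\gamma_n\langle\Pi_Hy_n,F(z_n)\rangle=\theta_n\langle b(z_n)-b_n,x_n\rangle .$$
Subtracting (4.3), we obtain (4.4). ∎

LEMMA 7. *Let $(I_j)$ be regular, with $\inf_j\Theta(I_j)>0$ and $\sum_{I_j}(\theta_n|x_n|+\kappa_n)=O(\Theta(I_j))$. Let $\mu_j$ give weight $\theta_n/\Theta(I_j)$ to $(z_n,x_n)$ for each $n\in I_j$. Along a subsequence, $\mu_j$ converges weakly to a law $\mu=\nu(dz)\pi_z(dx)$ with the following properties.*

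(a) *$\nu$ satisfies the hypotheses of Lemma 2.*

(b) *For $\nu$-almost every $z$, the law $\pi_z$ is stationary for $X^z$, with a finite mean $\bar x(z)$ which is $\nu$-integrable.*

(c) *$\Theta(I_j)^{-1}\sum_{I_j}\theta_n\{\iota(z_n,x_n)+C\tau_n\}\to\int\langle b(z),\bar x(z)\rangle\,d\nu$.*

PROOF. The bound on the first moments gives tightness, and $\int|x|\,d\mu<\infty$ for any limit $\mu$. Since $z_{n,a}=\varepsilon_n+h_nx_{n,a}$ for $a\in U$, the marginal $\nu$ is carried by $Z^*$.

(a) Let $\varphi$ be a monomial and $w_n=\Pi_H(z_n-z^*)$. Taylor's formula gives
$$h_n\{\varphi(w_{n+1})-\varphi(w_n)\}=\theta_n\langle\nabla\varphi(w_n),G_n\rangle+O(h_n\kappa_n+h_n\gamma_n^2|G_n|^2).$$
The left side is negligible. By (4.2) and Lemma 5, so are $h_n\gamma_n^2|G_n|^2$ and $\theta_n\langle\nabla\varphi(w_n),G_n-F(z_n)\rangle$. Moreover $\sum_{I_j}h_n\kappa_n=o(\Theta(I_j))$. Hence $\int\langle\nabla\varphi(w),F(z)\rangle\,d\nu=0$. This proves (a), because $\Pi_HF(z)=J_Hw$ on $Z^*$.

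(b) Consider stages $n\to\infty$ and histories for which $(z_n,x_n)\to(z,x)$, where $z$ has positive used coordinates. We claim that the conditional law of $(z_k,x_k)$ at $k=n+\lfloor t/\varepsilon_n\rfloor$ tends to that of $(z,X^z(t))$ started from $x$.

Over $O(1/\varepsilon_n)=o(n)$ stages, the parameters change by factors $1+o(1)$. By (4.2), the total movement of $z_k$ has mean $O(h_n)=o(\varepsilon_n)$. Thus, in probability and uniformly over these stages, $z_k\to z$ and $z_{k,a}/\varepsilon_n\to1$ for $a\in U$. With probability tending to one, all $\kappa_k$ vanish. In that case $\Pi_Ny_k/h_n$ is the reflection of the step path which starts at $x_n$ and has increments
$$\Pi_N\{\gamma_kG_k+(\varepsilon_k-\varepsilon_{k+1})\zeta\}/h_n .$$
These increments have three parts.

- The terms in $\zeta$ have total size $O(1/(nh_n))\to0$.
- The used actions contribute terms with conditional mean $\varepsilon_n(f(z)+o(1))$ and second moment $O(\varepsilon_n^2)$.
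- Each unused $a$ contributes, with conditional probability $\varepsilon_n(1+o(1))$, a jump $(1+o(1))Ve_a$, where the law of $V$ tends to $\Phi_a(z)$. Two such jumps occur at a given stage with probability $O(\varepsilon_n^2)$.

By Doob's inequality and the Poisson limit theorem, the step path converges in law to $x+Y^z$. Continuity of $\Gamma$ proves the claim.

Now let $\psi$ belong to a countable family of bounded continuous functions which determines measures on $Z_0\times K$. Write $\psi_n=\psi(z_n,x_n)$ and put
$$g_n=E_n\sum_{k\ge n}\varepsilon_k\prod_{n\le i<k}(1-\varepsilon_i)\,\psi_k,\qquad\mathcal R\psi(z,x)=E\int_0^\infty e^{-t}\psi(z,X^z(t))\,dt .$$
Since $g_n=\varepsilon_n\psi_n+(1-\varepsilon_n)E_ng_{n+1}$ and $\theta_n=\varepsilon_nh_n^2$,
$$\theta_n(g_n-\psi_n)=h_n^2(g_{n+1}-g_n)-h_n^2(g_{n+1}-E_ng_{n+1})+O(\varepsilon_n\theta_n).$$
This sequence is negligible, because $h_n^4=O(\varepsilon_n\theta_n)$.

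By the claim, $g_n-\mathcal R\psi(z_n,x_n)\to0$ uniformly where $x_n$ is bounded and the used coordinates of $z_n$ are bounded away from zero. By (a) and Lemma 2, such sets carry arbitrarily nearly all the mass of $\mu_j$ for large $j$. As $\mathcal R\psi$ is bounded and continuous, we obtain $\mu=\mu\mathcal R$.

Thus $\pi_z=\int_0^\infty e^{-s}\pi_zP_s^z\,ds$ for $\nu$-almost every $z$, where $P_s^z$ is the semigroup of $X^z$. It follows that $\pi_zP_t^z=e^t\int_t^\infty e^{-s}\pi_zP_s^z\,ds$, and the right side has derivative zero in $t$. This proves (b).

(c) For every $\eta>0$ we have $\tau_n\le\sum_{a\notin U}(1_{\{z_{n,a}\le\eta\}}+\varepsilon_n/\eta)$. By Lemma 2, the averages of $\tau_n$ therefore tend to zero. The averages of $\iota$ tend to $\int\iota\,d\mu$, and Lemma 3 gives (c). ∎

PROOF OF THEOREM 4.1. Consider a regular sequence with $\inf_j\Theta(I_j)>0$ and
$$\liminf_{j\to\infty}\frac1{\Theta(I_j)}\sum_{n\in I_j}(W_{n+1}-W_n-\chi_n)\ge0 .\tag{4.5}$$
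Sum (4.3) over $I_j$. Since $\iota$ and $\tau_n$ are bounded, (2.2) shows that Lemma 7 applies. By its part (c) and lower semicontinuity of the integral of $\langle b^*,x\rangle\ge0$,
$$\int\langle b^*,\bar x(z)\rangle\,d\nu\le\int\langle b(z),\bar x(z)\rangle\,d\nu .$$
Lemma 2 gives $\int(b(z)-b^*)\,d\nu=0$. Hence, by (3.2) and (3.1),
$$0\le\int\langle b(z)-b^*,\ \bar x(z)-\bar x^*\rangle\,d\nu\le(C-c\sqrt\sigma)\int|w|^2\,d\nu ,$$
where $c,C$ do not depend on $\sigma$. Choose $\sigma_0$ so large that Lemma 4 applies and $c\sqrt{\sigma_0}>C$. Then (4.5) forces $\nu$ to be concentrated at $z^*$. We use this conclusion twice.

First, $2\alpha-\beta\le1$ means that $\sum\theta_n=\infty$. Since $E_n\chi_n^2\le C\theta_n$, the strong law for martingales gives $\sum_{k\le n}\chi_k=o(\sum_{k\le n}\theta_k)$ almost surely. As $W_n$ is bounded, intervals $I_j$ which start at $j$ and are long enough satisfy (4.5). Therefore $\liminf W_n=0$ almost surely.

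Second, suppose that on such a path $\limsup W_n>2\rho>0$. Take $\rho$ so small that $W_n\le3\rho$ implies $z_n\in\mathcal D$ for large $n$. The steps tend to zero, so there are intervals $I_j$, with $\min I_j\to\infty$, on which $\rho\le W_n\le2\rho$ and across which $W_n$ increases by $\rho+o(1)$.

On these intervals Lemma 6 gives $\sum_{I_j}\chi_n=o(1+\Theta(I_j))$. By (4.3), $\Theta(I_j)$ is bounded away from zero, and then (4.5) holds. But the limit $\nu$ is carried by $\{\frac12|w|^2\ge\rho\}$, which is a contradiction.

Thus $z_n\to z^*$ almost surely. Convergence in mean square follows by boundedness. ∎

REMARK 1. Suppose that $G_n$ is replaced by the exact gradient $F(z_n)$, with $\varepsilon_n=0$. Near $z^*$, (2.2) makes $|\Pi_N(z_n-z^*)|$ decrease by at least $c\gamma_n$ per stage until it is zero. After that, $z_n-z^*$ is multiplied by $1+\gamma_nJ_H$ at each stage, and its norm cannot decrease. So the exact method converges to $z^*$ only if it lands on $z^*$ in finitely many steps.

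We now turn to the necessity of the hypotheses. We shall use the following observation.

(R) *Every nonempty relatively open subset of $Z_0$ contains $z_M$ with positive probability, for all large $M$.*

Indeed, $z_1$ can be joined to a completely mixed point of the set by finitely many small moves along the $e_a$, all inside $Z_{\varepsilon_n}$ for large $n$. At the remaining stages prescribe zero moves. Every action has positive probability and the signals have full support. Hence any such finite itinerary is followed approximately with positive probability.

THEOREM 4.2. *Let $z^*$ be the unique saddle point, and let $\sigma>0$ be arbitrary.*

(i) *If (C) fails, then $\Pr(z_n\to z^*)=0$.*

(ii) *If $z^*$ is not pure and $2\alpha-\beta>1$, then $\Pr(z_n\to z^*)<1$.*

PROOF. (i) We use an anticoncentration argument in the spirit of [11]. The space $H$ contains a $J$-invariant plane $H_0$. Identify it with $\mathbb C$, so that $J$ acts as $i\omega$ with $\omega\ne0$. Put $w_n=\Pi_{H_0}(z_n-z^*)$ and $\eta_n=\Pi_{H_0}(G_n-E_nG_n)$.

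The projection $\Pi_{H_0}$ commutes with $J$ and annihilates $N$. So, for large $n$ and $z_n,z_{n+1}\in\mathcal D$,
$$w_{n+1}=(1+i\omega\gamma_n)w_n+\gamma_n(\eta_n+O(\lambda^n)).$$
Only used actions contribute to $\eta_n$, and at least one of them has $\Pi_{H_0}e_a\ne0$. Hence $E_n|\eta_n|^2\ge c$ and $E_n|\eta_n|^4\le C$ on $\mathcal D$.

Let $t_n=\prod_{k<n}(1+i\omega\gamma_k)$ and $a_n=\gamma_n/t_{n+1}$. Then $|t_n|\ge1$, and $|a_n|^2=\omega^{-2}(|t_n|^{-2}-|t_{n+1}|^{-2})$ is summable. For large $M$ put
$$S=w_M/t_M+\sum_{n\ge M}a_n\eta_n ,$$
replacing $\eta_n$ by independent random signs from the first stage $n\ge M$ at which $z_n\notin\mathcal D$. Then $E_M|S|^2\ge|w_M/t_M|^2+c\sum_{n\ge M}|a_n|^2$. Burkholder's inequality gives $E_M|S|^4\le C(E_M|S|^2)^2$.

Let $\mathcal B_M$ be the event that $z_n\in\mathcal D$ for all $n\ge M$ and $z_n\to z^*$. On this event $w_n/t_n\to0$, so $|S|^2\le C\lambda^{2M}\sum_{n\ge M}|a_n|^2$. The Paley–Zygmund inequality now gives $E_M1_{\mathcal B_M}\le1-c$ for all large $M$. The events $\mathcal B_M$ increase with $M$, so Lévy's zero-one law shows that each is null. Their union is the event of convergence.

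(ii) Here $H\ne0$ and $\sum\theta_n<\infty$, so $\chi_n$ is negligible by Doob's inequality. Take a small $\rho>0$, and let $z_M$ lie near a point of $Z^*$ with $\frac12|w|^2=2\rho$. On $\Omega_M$, inequality (4.3) gives $W_n\le W_M+o(1)$ for all $n\ge M$, so the path remains in $\mathcal D$. Then (4.4) gives $W_n'\ge W_M'-o(1)>\rho$ for all $n\ge M$, which excludes convergence to $z^*$. By (R), this occurs with positive probability. ∎

Theorems 4.1 and 4.2 prove the equivalence stated in the introduction. Together with Lemma 1 they give the following result for the Markov game.

COROLLARY. *Let $2\alpha-\beta\le1$. For almost every reward function, and all sufficiently large $\sigma$, the strategies at a given state converge to the saddle point with probability one if it is not completely mixed, and with probability zero if it is. In particular, if the players have different numbers of actions at every state, they learn a pair of optimal stationary strategies with probability one.*

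REMARK 2. Every matrix game with a unique saddle point satisfies (C) once player I is given a copy of each row, with a fixed positive fee subtracted. The copies are strictly dominated, so the saddle point is unchanged. Suppose that $H_0\subset H$ is $J$-invariant, so that $H_0=JH_0$. A vector in the range of $J$ has equal coordinates at a row and at its copy. Hence $H_0\subset T_2$, and then $H_0=JH_0\subset T_1$. Thus $H_0=0$.

It remains to show that the lower bound on the noise cannot be removed.

THEOREM 4.3. *Let $2\alpha-\beta\le1$ and $\xi_1'=\xi_2'=0$. Consider the game with one state and the matrix*
$$A=\begin{pmatrix}5&-1\\1&3\\1&0\end{pmatrix}.$$
*Then $\Pr(z_n\to z^*)=1$ for all sufficiently large $\sigma$, and $\Pr(z_n\to z^*)<1$ for all sufficiently small $\sigma>0$.*

PROOF. The unique saddle point is $p^*=(\frac14,\frac34,0)$, $q^*=(\frac12,\frac12)$. Identify $N$ with $\mathbb R$ by the coordinate of row 3. Then $b(z)=1+q_1$. The only possible nonzero invariant subspace of the plane $H$ is $H$ itself, and this is excluded because $b$ is not constant on $Z^*$. So (C) holds, and Theorem 4.1 gives the first assertion.

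The signal of row 3 is $V=B+\sigma\xi$, where $B$ is a Bernoulli variable with mean $q_1$. Since $\frac12E(V^+)^2\le\iota\le\frac12EV^2$, we have $|\iota-q_1/2|\le\sigma^2/2$. By Lemma 3, every finite stationary mean satisfies
$$\Big|\bar x(z)-\frac{q_1}{2(1+q_1)}\Big|\le\frac{\sigma^2}2 .$$
The function $q_1/(2(1+q_1))$ has derivative at least $1/8$ on $[0,1]$. By Lemma 2, every limit in Lemma 7 therefore satisfies
$$\int(b(z)-b^*)\,\bar x(z)\,d\nu\ge c\int|w|^2\,d\nu-\frac{\sigma^2}4 ,\tag{4.6}$$
with $c$ independent of $\sigma$. Fix $\rho>0$ so small that $W_n\le3\rho$ implies $z_n\in\mathcal D$ for large $n$. Let $\sigma^2<8c\rho$.

Let $t_n$ be the coordinate of $y_n$ at row 3, so that $W_n'=W_n-t_n^2$. Corrections along the other $e_a$ cannot increase this coordinate. Hence
$$t_{n+1}\le\big(t_n+\gamma_n\langle e_3,G_n\rangle+\varepsilon_n-\varepsilon_{n+1}\big)^+,\qquad E_n\langle e_3,G_n\rangle\le-1 .$$
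The martingale part of the increment has conditional variance $O(h_n\gamma_n)$. By Lemma 5 with the weights $\gamma_n$, we may arrange that $\sup_{n\ge M}t_n\le t_M+o(1)$ on $\Omega_M$.

Choose a nonempty relatively open set $O\subset Z_0$ such that $z_M\in O$ implies $W_M>2\rho$ and $t_M^2<\rho/4$ for large $M$. Suppose that, for infinitely many $M$, some path in $\Omega_M$ with $z_M\in O$ converges to $z^*$. On each such path take an interval on which $\rho\le W_n\le2\rho$, and across which $W_n$ falls from $2\rho-o(1)$ to below $\rho$. These intervals form a regular sequence. On them $\kappa_n=0$, and $W_n'$ falls by at least $\rho/2$ when $M$ is large.

By (4.4) and the choice of $\mathcal D$, the hypotheses of Lemma 7 hold. Passing to the limit in (4.4), we get
$$\int(2b(z)-b^*)\,\bar x(z)\,d\nu\le\int b(z)\,\bar x(z)\,d\nu .$$
This contradicts (4.6), because $|w|^2\ge2\rho$ on the support of $\nu$. Thus, for large $M$, no path in $\Omega_M$ with $z_M\in O$ converges to $z^*$. By (R), such paths have positive probability. ∎

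Finally, the exponents covered by Theorem 4.1 are those with
$$0<2\beta<\alpha,\qquad2\alpha-\beta\le1,$$
for example $\gamma_n\propto n^{-1/2}$ and $\varepsilon_n\propto n^{-1/5}$. The range $2\beta\ge\alpha$, in which the jumps are no longer small compared with the floor, and games with several saddle points are not treated here.
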